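# Critical Depth of Distributed Orientation Estimation on Layered 3-D Lattices under Small Noise, and Weights That Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the orientation estimation law of Lee and Ahn stays accurate in large 3-dimensional networks with inexact measurements. The networks are layered acyclic lattices above a plane of anchors. Each measured relative rotation in $\mathrm{SO}(n)$ has an independent, constant, isotropic normal error of variance $\sigma^2$. For translation-invariant weights and $\sigma\to0$, we find a sharp critical depth $\exp((c+o(1))/\sigma^2)$. Below it, the error is asymptotically normal on $\mathrm{SO}(n)$ with an explicit variance. In networks of critical or any greater depth, the first estimated axis of an agent in a uniformly chosen layer is asymptotically uniform on the sphere. The failure is caused by the weights. On the cubic lattice we construct positive aperiodic weights for which the same law, with the same measurements, has mean-square error $O(\sigma^2)$ at every agent, for all small $\sigma$ and all depths.

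## I. Introduction

Formation control and network localization without a common reference frame can be reduced to estimating the orientation of each agent. Lee and Ahn [1] do this by running a linear consensus protocol on auxiliary vectors and applying the Gram–Schmidt process. Related liftings appear in [2], [3]. With exact measurements, their law works on every rooted digraph and for all positive weights, from almost every initial value. With inexact measurements, errors accumulate from agent to agent. The method is then scalable only if the accumulated error stays small as the network grows.

Known results suggest that three dimensions should suffice. For vector-valued relative measurements, the optimal error is an effective resistance, which is bounded in the cubic lattice [4]. Cramér–Rao bounds for rotations have a similar form [5]. Abbe, Massoulié, Montanari, Sly and Srivastava [6] showed that, at small noise, rotations can be estimated at arbitrary distance in $\mathbb Z^3$. Their estimator averages along the unpredictable paths of Benjamini, Pemantle and Peres [7]. Those paths have long memory, so the estimator is not a law in which each agent averages the variables of its neighbors.

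In this paper, we answer the question for the law of [1] on layered lattices with small isotropic normal noise. Let $N$ be the depth of the network. Let $R_N$ be the expected number of edges shared by two independent $N$-step walks that follow the weights toward the anchors. For translation-invariant weights in three dimensions, $R_N$ grows like $\log N$. Let $\sigma\to0$ with $\sigma^2R_N\to r$.

First, for $r<1/(n-1)$, we find the limit law of the error at depth $N$ (Theorem 3.1). Second, for every $r\ge1/(n-1)$, including $r=\infty$, the first estimated axis in a uniformly chosen layer becomes uniformly distributed (Theorem 4.1). For $n=3$, the cosine between this axis and the true one, averaged over noise and depth, therefore tends to

$$
\psi(r)=\begin{cases}\left(\dfrac{1-2r}{1+r}\right)^{1/3},& r<1/2,\\[2mm] 0,& r\ge1/2.\end{cases}\tag{1}
$$

Better sensors thus postpone the failure but do not prevent it. Third, on the cubic lattice a change of weights alone gives a mean-square error $O(\sigma^2)$ at all depths (Theorem 5.1).

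The steady state of the law is a directed polymer with rotation-valued weights. Our second-moment calculations are standard in that subject [8] and are also used in [6]. Theorem 3.1 is a matrix analogue of the subcritical limit theorem of Caravenna, Sun and Zygouras [9]. Its proof uses a product decomposition as in [10], and vector-valued subcritical equations are studied in [11].

The main difficulty lies in Theorem 4.1, where second moments diverge and the depth is unrestricted. Contributions of different paths can cancel, as in the sign problem of [12], so the usual arguments based on positive weights are unavailable. We control the cancellations with a logarithmic Harnack inequality. The weights of Theorem 5.1 borrow the idea that a shear flow with many scales accelerates spreading [13], [14].

Section II gives the model and the problems. Sections III and IV treat depths below and beyond the critical one. Section V constructs the weights. Section VI applies the results to formation control and localization, and Section VII concludes.

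## II. Preliminaries

Fix $n\ge2$. We write $e_k$ for the standard basis vectors, $|\cdot|$ for the Euclidean or Frobenius norm, and $\log^-u=\max(0,-\log u)$. The matrix $Q(Z)\in\mathrm{SO}(n)$ is obtained by applying the Gram–Schmidt process to the first $n-1$ columns of $Z$ and completing the result to a rotation. Constants $c,C>0$ may change from line to line. They never depend on $\sigma$ or on the depth.

### A. Noise Model

Let $\xi$ be a skew-symmetric matrix whose entries below the diagonal are independent standard Brownian motions. The *isotropic normal law* $\mu_s$ is the law at time $s$ of the solution of the Stratonovich equation $dU=U\circ d\xi$, $U(0)=I$.

We use the following standard properties. The law $\mu_s$ is invariant under conjugation by $\mathrm O(n)$ and tends to Haar measure as $s\to\infty$. For $s\le1$ its density is at most $Cs^{-n(n-1)/4}$. Its mean in an irreducible representation $\pi$ is $e^{-sc_\pi/2}I$, where $\sum_{i>j}d\pi(e_ie_j^T-e_je_i^T)^2=-c_\pi I$.

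For $U\sim\mu_{\sigma^2}$, put $V=e^{(n-1)\sigma^2/2}U$. This is the value at time $\sigma^2$ of the solution of the Itô equation $dV=V\,d\xi$. Hence

$$
\mathbb EV=I,\qquad \mathbb E[VHV^T]=e^{\sigma^2\mathcal M}H,\qquad \mathcal MH:=(\operatorname{tr}H)I-H^T,\tag{2}
$$

and $\mathbb E(V-I)^T(V-I)=\beta I$ with $\beta=e^{(n-1)\sigma^2}-1$. The eigenvalues of $\mathcal M$ are $n-1$, $1$ and $-1$, on scalar, skew-symmetric and traceless symmetric matrices respectively.

For a random variable with Wiener chaos expansion $F=\sum_kF_k$ and for $\kappa>1$, define

$$[F]_\kappa^2=\sum_k\kappa^k\,\mathbb E|F_k|^2 .$$

Nelson's inequality states that $\|F\|_{L^{1+\kappa}}\le[F]_\kappa$ [15]. Suppose $F$ is a polynomial in independent copies of $V$ that is affine in each copy. Then $F_k$ scales as $\sigma^k$, so $[F]^2_\kappa$ equals $\mathbb E|F|^2$ with $\sigma^2$ replaced by $\kappa\sigma^2$.

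### B. The Estimation Law on Layered Networks

The agents lie in layers $t=0,1,2,\dots$, and $t$ is called the *depth*. Agent $i$ has a fixed orientation $C_i\in\mathrm{SO}(n)$. An agent of depth $t\ge1$ has finitely many neighbors $j\in\mathcal N_i$, all of depth $t-1$, with positive weights $a_{ij}$ summing to one. It measures $\tilde C_{ij}=C_iU_{ij}C_j^T$, where the $U_{ij}\sim\mu_{\sigma^2}$ are independent and constant in time. The law of [1] is

$$
\dot z_{i,k}=\sum_{j\in\mathcal N_i}a_{ij}(\tilde C_{ij}z_{j,k}-z_{i,k}),\qquad \hat C_i=Q(z_{i,1},\dots,z_{i,n-1}).\tag{3}
$$

The agents of depth $0$ are anchors. They share a frame and hold $z_{i,k}=C_ie_k$, so together they act as one root.

Each agent depends on a finite acyclic subnetwork. Its variables therefore converge exponentially, and the steady-state error $C_i^T\hat C_i$ equals $Q_i:=Q(A_i)$, where

$$
A_i=\sum_{j\in\mathcal N_i}a_{ij}V_{ij}A_j,\qquad A_i=I\ \text{ at the anchors}.\tag{4}
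$$

Replacing $U$ by $V$ only multiplies each layer by a positive scalar. The matrix $A_i$ is almost surely invertible, because its determinant is a nonzero analytic function of the $U_{ij}$.

The weights define a random walk toward the anchors. By (4), $A_i$ is the average, over this walk, of the product of the $V$'s along its path. Let $L_t$ count the common edges of two independent walks from $i$ during their first $t$ steps. For an agent of depth $t$, (2) gives

$$
\mathbb E[A_iHA_i^T]=\mathbb E\,e^{\sigma^2L_t\mathcal M}H.\tag{5}
$$

### C. Translation-Invariant Weights in 3-D

Let $\mathcal S\subset\mathbb R^2$ be a finite set whose differences generate $\mathbb Z^2$. Let $a$ be a positive probability vector on $\mathcal S$ with mean zero and covariance $\Sigma$. A *homogeneous 3-D lattice* has layers $\mathbb Z^2-tw_0$, where $w_0\in\mathcal S$. Agent $(t,x)$ gives weight $a(w)$ to agent $(t-1,x+w)$. We write $A_t(x)$ and $Q_t(x)$, and omit $x$ when only the law matters.

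The main example is the *cubic lattice*. Here agent $p\in\mathbb Z^3$ has depth $t=p_1+p_2+p_3\ge0$ and neighbors $p-e_1$, $p-e_2$, $p-e_3$. With constant weights $a_1,a_2,a_3$, it is homogeneous in the coordinate $x=(p_1,p_2)-t(a_1,a_2)$.

Let $S_t$ be the walk with step law $a$. Put $P_t(w)=\mathbb P(S_t=w)$ and $\mathcal P^tf(x)=\mathbb Ef(x+S_t)$. The local limit theorem [16] states that $tP_t(w)$ differs by $o(1)$ from the limiting Gaussian density at $w/\sqrt t$, uniformly on the coset of $\mathbb Z^2$ that carries $S_t$. After centering, it also holds uniformly for step laws near $a$. In particular $P_t\le C/(t+1)$, and

$$
R_t:=\mathbb EL_t=\sum_wa(w)^2\sum_{s<t}\sum_yP_s(y)^2\sim\frac{\sum_wa(w)^2}{4\pi\sqrt{\det\Sigma}}\,\log t .\tag{6}
$$

Also $R_t-R_{\lfloor t/k\rfloor}=O(1)$ for fixed $k$. The next lemma is a form of the Erdős–Taylor theorem [17].

**Lemma 2.1.** *Let $\sigma\to0$ and $t'\le t$, with $\sigma^2R_{t'}\to r'$ and $\sigma^2R_t\to r$. If $|\lambda|r<1$, then*

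$$\mathbb E\,e^{\lambda\sigma^2(L_t-L_{t'})}\to\frac{1-\lambda r'}{1-\lambda r}.$$

*Proof.* The expectation equals $\sum_k(e^{\lambda\sigma^2}-1)^k\,\mathbb E\binom{L_t-L_{t'}}k$. After a common edge, the two walks restart from one site. For $k\ge1$ this gives

$$
(R_{\lfloor t/k\rfloor}-R_{t'})R_{\lfloor t/k\rfloor}^{k-1}\le\mathbb E\binom{L_t-L_{t'}}k\le(R_t-R_{t'})R_t^{k-1}.\tag{7}
$$

By dominated convergence, the sum tends to $1+\lambda(r-r')/(1-\lambda r)$. ∎

Put $r_c=1/(n-1)$. Whenever a number $\bar r<r_c$ is fixed, we also fix $\kappa\in(1,2]$ with $\kappa\bar r<r_c$, and constants may depend on both. By (7), for small $\sigma$,

$$
\mathbb E(1+\beta)^{\kappa L_t}\le C\qquad\text{whenever }\sigma^2R_t\le\bar r.\tag{8}
$$

### D. Problem Statement

**Problem 2.1.** On a homogeneous 3-D lattice with small noise, determine how the error of (3) depends on the depth.

**Problem 2.2.** On the cubic lattice, find weights for which the error of (3) is small at all depths.

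## III. Orientation Error Below the Critical Depth

The lattice is homogeneous in this section and the next.

### A. Propagation of an Arbitrary Field

Let $\mathcal T^t$ be the random linear operator that carries a field through $t$ consecutive layers by the recursion (4). Its mean is $\mathcal P^t$. Put $\tilde A=\mathcal T^tI$, so that $\tilde A(x)$ has the law of $A_t$. For an $\mathbb R^n$-valued field $f$ on a layer, define

$$
\|f\|_t^2=\frac1t\sum_{|x|\le\rho t}e^{-\gamma|x|^2/t}|f(x)|^2,\qquad\rho=2\max_{w\in\mathcal S}|w|.
$$

The inequality $|x+w|^2\le2|x|^2+2|w|^2$ gives, for $|w|\le\rho t/2$ and $u\ge0$,

$$
\big\|\mathbf 1_{|x|\ge u\sqrt t}\,f(\cdot+w)\big\|_{t/4}\le2e^{-\gamma u^2}e^{\gamma|w|^2/t}\|f\|_t.\tag{9}
$$

**Lemma 3.1.** *Fix $\bar r<r_c$, and let $\gamma>0$ be sufficiently small. If $\sigma\to0$ and $t\to\infty$ with $\sigma^2R_t\le\bar r$, then, uniformly over deterministic $f$ with $\|f\|_t\le1$,*

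$$
\mathbb E\|\mathcal T^tf-\tilde A\,\mathcal P^tf\|_{t/4}^2\to0,\qquad\mathbb E\|\mathcal T^tf\|_{t/4}^2\le C.
$$

*Proof.* Put $h_s=\mathcal P^{t-s}f$. Expand each $V$ as $I+(V-I)$. Terms belonging to different sets of edges are orthogonal. Let $s_1<\dots<s_{L_t}$ be the steps at which two independent walks $S,S'$ share an edge. Grouping the terms by their last edge gives

$$
\mathbb E|\mathcal T^tf(x)-\tilde A(x)h_0(x)|^2=\mathbb E\sum_{i=1}^{L_t}\beta(1+\beta)^{i-1}|h_{s_i}(x+S_{s_i})-h_0(x)|^2 .
$$

Sum over $x$ with the weights of $\|\cdot\|_{t/4}$. By (9) and Minkowski's inequality, the result is at most

$$
\mathbb E\Big[(1+\beta)^{L_t}\max_i\Delta(s_i,S_{s_i})^2\Big],\qquad
\Delta(s,y):=2\sum_w|P_{t-s}(w-y)-P_t(w)|\,e^{\gamma|w|^2/t},\tag{10}
$$

where an empty maximum is zero.

By Hoeffding's maximal inequality, $\max_{s\le t}|S_s|/\sqrt t$ has Gaussian tails, uniformly in $t$. Hence $\Delta(s,y)\le Ce^{2\gamma|y|^2/t}$, and the maximum in (10) has a bounded moment of any prescribed order once $\gamma$ is small. By the local limit theorem, $\Delta(s,y)\to0$ when $s/t\to0$ and $y/\sqrt t\to0$.

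For fixed $\epsilon>0$, a common edge occurs in the steps $(\epsilon t,t]$ with probability at most $(R_{2t}-R_{\lfloor\epsilon t\rfloor})/R_t$, which tends to zero. Thus the last common edge occurs at a step $o(t)$ in probability, and the maximum in (10) tends to zero in probability. Hölder's inequality and (8) prove the first claim.

The second claim follows because $\mathbb E|\tilde A(x)v|^2\le C|v|^2$ by (5) and (8), and $\|h_0\|_{t/4}\le C$ by (9). ∎

### B. The Limit Law

For $0\le r<r_c$, define

$$s(r)=\frac1n\log\frac{1+r}{1-(n-1)r}.$$

**Theorem 3.1.** *On a homogeneous 3-D lattice, let $\sigma\to0$ and $\sigma^2R_N\to r<r_c$. Then $Q_N$ converges in law to $\mu_{s(r)}$.*

*Proof.* If $r=0$, then $A_N\to I$ in $L^2$ by (5) and Lemma 2.1. Let $r>0$, and fix $\bar r\in(r,r_c)$ and an integer $B$. Choose $0=t_0<\dots<t_B=N$ with $\sigma^2R_{t_b}\to r_b:=br/B$.

Fix a site $x$ of layer $N$ and put $M_b=\mathcal P^{t_b}A_{N-t_b}(x)$, so that $M_0=A_N(x)$ and $M_B=I$. Let $X_b$ be the conditional expectation of $A_N(x)$ given the measurements of the agents with depths in $(N-t_b,N-t_{b-1}]$. The $X_b$ are independent and have mean $I$. Their laws are invariant under conjugation by $\mathrm O(n)$.

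Apply Lemma 3.1 with $t=t_b$ to the columns of $A_{N-t_b}$, conditionally on that field, and then integrate out the last $t_{b-1}$ layers. The fields involved are stationary in $x$ and have bounded second moments. Hence $M_{b-1}-X_bM_b\to0$ in $L^2$, and

$$
A_N(x)-X_1\cdots X_B\to0\quad\text{in probability}.\tag{11}
$$

Put $W=X_b-I$. As in (5), $\mathbb E[X_bHX_b^T]=\mathbb Ee^{\sigma^2(L_{t_b}-L_{t_{b-1}})\mathcal M}H$. This has the form $\alpha_b(\operatorname{tr}H)I+\alpha_b'H+\alpha_b''H^T$. So the entries of $W$ below the diagonal are uncorrelated, with variance $\alpha_b$. The number $n\alpha_b$ is the difference between the eigenvalues on scalar and on traceless symmetric matrices. Lemma 2.1 therefore gives

$$
\alpha_b\to\frac1n\left(\frac{1-(n-1)r_{b-1}}{1-(n-1)r_b}-\frac{1+r_{b-1}}{1+r_b}\right)=\frac rB\,s'(r_b).
$$

The same lemma gives $[W]_\kappa^2\le C/B$ for small $\sigma$, with $C$ independent of $B$. By Nelson's inequality,

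$$
\mathbb E|W|^{1+\kappa}\le CB^{-(1+\kappa)/2}.\tag{12}
$$

For $|W|\le c$, with $c$ small, we have $Q(I+W)=e^\zeta$. Here $\zeta$ is skew-symmetric and agrees with $W$ below the diagonal up to $O(|W|^2)$. The map $Q$ commutes with conjugation by diagonal sign matrices, so $\mathbb E[\zeta;|W|\le c]=0$. For each irreducible representation $\pi$, Taylor's formula and (12) give

$$
\mathbb E\pi(Q(X_b))=(1-\tfrac12\alpha_bc_\pi)I+O(B^{-(1+\kappa)/2}).
$$

Next, $Q(XZ)=Q(Z)\,Q\big(Q(Z)^TXQ(Z)\big)$. By conjugation invariance, $Q(X_1\cdots X_B)$ has the law of $Q(X_B)\cdots Q(X_1)$. Its mean in $\pi$ therefore tends to $e^{-s(r)c_\pi/2}I$ as $\sigma\to0$ and then $B\to\infty$.

Finally, by (12), all the $X_b$ satisfy $|X_b-I|\le1/2$ outside an event of probability $O(B^{(1-\kappa)/2})$. Their product then lies in a compact set of invertible matrices, near which $Q$ is uniformly continuous. So (11) transfers the limit to $Q_N$. The Peter–Weyl theorem gives convergence in law. ∎

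## IV. Loss of Orientation Beyond the Critical Depth

Since $s(r)\to\infty$ as $r\uparrow r_c$, a nearly critical number of layers randomizes the direction of any fixed vector. We want to apply this to the last layers of an arbitrarily deep network, through Lemma 3.1. That lemma is informative only if $\mathcal P^tf$ is not negligible compared with $\|f\|_t$. We must therefore exclude strong cancellation in the incoming field.

Write $q_t(x)=A_t(x)e_1$. The first estimated axis, expressed in the frame of the anchors, is $Q_te_1=q_t/|q_t|$.

### A. Two Bounds on Cancellation

The first bound is in the spirit of the dimension-free estimates of [18].

**Lemma 4.1.** *Let $F$ be a real Wiener functional with $\mathbb EF=1$ and $[F]_\kappa^2\le M$, where $\kappa>1$. Then $\mathbb E\log^-|F|\le C(\kappa,M)$.*

*Proof.* We begin with a fact about annuli. If $u\ge0$ is superharmonic on an annulus, its average over the middle circle is at most $C_0$ times its infimum on that circle, where $C_0\ge1$ depends only on the annulus. By the Riesz decomposition, it suffices to check this for positive harmonic functions and for Green functions. Harnack's inequality covers the former, and also Green functions with pole away from the circle. For poles near the circle, the average is bounded above and the infimum is bounded below.

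Let $\omega,\omega'$ be independent copies of the noise, and put $\phi(\theta)=F(\omega\cos\theta+\omega'\sin\theta)$. Each $\phi(\theta)$ has the law of $F$. The component $F_k$ contributes a trigonometric polynomial $\phi_k$ of degree at most $k$. Its mean square over $\theta$ satisfies $\mathbb E\|\phi_k\|_2^2\le M\kappa^{-k}$. Thus $\phi$ extends holomorphically to the strip $|\operatorname{Im}\theta|<\frac14\log\kappa$, where it is bounded by

$$\Phi=1+\sum_k\sqrt{2k+1}\,\kappa^{k/4}\|\phi_k\|_2,\qquad\mathbb E\Phi\le C.$$

Modulo $2\pi$, the strip is an annulus. Apply the fact above to $u=\log(\Phi/|\phi|)$. With the independent variables $X=\log^-|\phi(0)|$ and $X'=\log^-|\phi(\pi/2)|$, we obtain

$$\frac1{2\pi}\int_0^{2\pi}\log^-|\phi|\,d\theta\le C_0\big(\log\Phi+\min(X,X')\big).$$

Truncation at a level $\Lambda$ is concave, so

$$
\mathbb E\min(X,\Lambda)\le C+\mathbb E\min\big(C_0X,C_0X',\Lambda\big).\tag{13}
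$$

Let $\tau(v)$ be the supremum of $\mathbb P(X>v)$ over all admissible $F$. By (13), $\tau(\Lambda)\le\tau(v)^2+(C+C_0v)/\Lambda$. Letting $\Lambda\to\infty$ and then $v\to\infty$ gives $\tau(\infty)\le\tau(\infty)^2$. The Cauchy–Schwarz inequality gives $\mathbb P(F>1/2)\ge1/(4M)$, so $\tau(\infty)<1$. Hence $\tau(\infty)=0$.

Choose $v_0$ with $\tau(v_0)\le1/(2C_0)$. Then (13) gives

$$
\mathbb E\min(X,\Lambda)\le C+C_0\int_0^\Lambda\mathbb P(X>v)^2dv\le C+C_0v_0+\tfrac12\mathbb E\min(X,\Lambda).
$$

Rearrange and let $\Lambda\to\infty$. ∎

The second bound isolates a single edge. For vectors $u,v$, a matrix $K$, and $U\sim\mu_{\sigma^2}$ with $\sigma\le1/2$,

$$
\mathbb E\log|u+KUv|\ge\log(|K||v|)-C\log(1/\sigma).\tag{14}
$$

To see this, consider the longest row of $K$. Under Haar measure, the corresponding coordinate of $u+KUv$ has modulus at most $\epsilon|K||v|$ with probability at most $C\sqrt\epsilon$. The density of $U$ is at most $\sigma^{-C}$, and integrating the tail gives (14).

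In particular $g_t:=\mathbb E\log|q_t(x)|$ is finite. It does not depend on $x$.

### B. A Logarithmic Harnack Inequality

**Lemma 4.2.** *Fix $\bar r<r_c$. Suppose that $\sigma^2R_T$ converges to a limit in $(0,\bar r)$ as $\sigma\to0$, and that $T^{1/2}\le t\le T/\log T$. For small $\sigma$ and every $m\ge0$:*

1. $\mathbb E\log\|q_m\|_t\le g_{m+T}+C\log T$.
2. $g_m\le C(1+m/T)\log T$, *and* $g_m\ge-C$ *if* $m\le T$.

*Proof.* Put $T'=T-1$. Let $G(w)$ be the matrix coefficient of $f(x+w)$ in $\mathcal T^{T'}f(x)$, so that $\mathbb EG(w)=P_{T'}(w)I$. We first show that, for $w=O(T/\log T)$ in the appropriate coset,

$$
\mathbb E\log|G(w)|\ge-C|w|^2/T-C\log T.\tag{15}
$$

Tilt the step law by a factor proportional to $e^{\eta\cdot w'}$, $w'\in\mathcal S$, so that its mean becomes $w/T'$. Then $|\eta|\le C|w|/T\to0$. Tilting does not change $F=G(w)_{11}/P_{T'}(w)$. The local limit theorem gives

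$$P^\eta_{T'}(w)\ge c/T,\qquad R^\eta_T=(1+o(1))R_T,\qquad P_{T'}(w)\ge cT^{-1}e^{-C|w|^2/T}.$$

Compute $[F]_\kappa^2$ with the tilted weights, by the orthogonal expansion used in Lemma 3.1. A set of $k$ edges contributes at most $\beta_\kappa^k$ times the squared probability that the walk uses them and ends at $w$, divided by $P^\eta_{T'}(w)^2$. Here $\beta_\kappa=(1+\beta)^\kappa-1$.

The $k$ edges leave $k+1$ gaps. The squared transition probability across the longest gap is at most $C(k+1)^2/T^2$. Its length and displacement are determined by the other gaps and the edges, and the sum over those is at most $(R_T^\eta)^k$. There are $k+1$ choices for the longest gap, so

$$[F]_\kappa^2\le C\sum_k(k+1)^3(\beta_\kappa R^\eta_T)^k\le C .$$

Lemma 4.1 now proves (15).

Condition on $q_m$. Let $y$ maximize $e^{-\gamma|y|^2/(2t)}|q_m(y)|$ over $|y|\le\rho t$. Then

$$\log\|q_m\|_t\le\log|q_m(y)|-\gamma|y|^2/(2t)+C\log T.$$

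Take a site $x$ of layer $m+T$ with $|x|\le1$, and one edge from layer $m+1$ to $y$. The noise $U$ of this edge enters $q_{m+T}(x)$ in a single term. That term is $G(w)Uq_m(y)$ times a scalar bounded below, with $w=y+O(1)$. The matrix $G(w)$ is independent of $U$ and of the first $m$ layers. Apply (14) to $U$, and then (15). Since $\log(1/\sigma)\le\log T$,

$$\mathbb E\big[\log|q_{m+T}(x)|\ \big|\ q_m\big]\ge\log|q_m(y)|-C|y|^2/T-C\log T.$$

For small $\sigma$ we have $C/T\le\gamma/(2t)$. This proves part 1.

For $k\le T$, the value $\mathcal T^kf(x)$ involves at most $CT^2$ sites. By (8), each coefficient has a bounded second moment. Independence and stationarity give $\mathbb E|q_{m+k}|\le CT^2\,\mathbb E|q_m|$. Iteration and Jensen's inequality give the upper bound in part 2. The lower bound is Lemma 4.1 applied to $F=e_1^Tq_m(x)$. ∎

### C. Analysis at Arbitrary Depth

The next lemma says that a field is either almost annihilated or has its direction randomized.

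**Lemma 4.3.** *Fix $\bar r<r_c$, a sufficiently small $\gamma$, and $\delta>0$. Let $\sigma\to0$ with $\sigma^2R_t\to r\in(0,\bar r)$. Let $f=f_\sigma$ be deterministic fields with*

$$
\|f\|_t=1,\qquad\mathbb P\big(\|\mathcal T^tf\|_{t/4}\ge\delta\big)\ge\tfrac12 .\tag{16}
$$

*Let $x$ be an independent uniform site of the last layer with $|x|\le\sqrt t$. Along a subsequence, the direction of $\mathcal T^tf(x)$ converges in law to $Uv$, where $U\sim\mu_{s(r)}$ and $v$ is an independent random unit vector.*

*Proof.* Set $f=0$ outside $|x|\le\rho t$, rescale space by $\sqrt t$, and regard $f$ as a step function. These functions are bounded in $L^2(e^{-2\gamma|y|^2}dy)$, so a subsequence converges weakly.

For small $\gamma$, the rescaled kernels $tP_t$ converge to a Gaussian density in $L^2(e^{2\gamma|y|^2}dy)$, uniformly under bounded translations. This follows from the local limit theorem, the bound $tP_t\le C$, and Hoeffding's inequality. Hence the rescaled $\mathcal P^tf$ converges locally uniformly to the Gaussian convolution $h$ of the weak limit. The function $h$ is real analytic.

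Suppose $h\equiv0$. Then (9) gives $\|\mathcal P^tf\|_{t/4}\to0$, and Lemma 3.1 gives $\mathbb E\|\mathcal T^tf\|^2_{t/4}\to0$. This contradicts (16). So $h\ne0$ almost everywhere, and $\mathcal P^tf(x)$ converges in law to an almost surely nonzero vector. Let $v$ be its direction.

By Lemma 3.1, $\mathcal T^tf(x)-\tilde A(x)\mathcal P^tf(x)\to0$ in probability. Given $x$, the matrix $\tilde A(x)$ has the conjugation-invariant law of $A_t$. By Lemma 4.1, $|A_te_1|$ is bounded away from zero in probability. The difference therefore does not affect the limiting direction, which Theorem 3.1 identifies as $Uv$. ∎

**Theorem 4.1.** *On a homogeneous 3-D lattice, let $\sigma\to0$ and let $N=N(\sigma)$ be any depth with*

$$\liminf\sigma^2R_N\ge r_c .$$

*Let $\nu$ be uniform on $\{1,\dots,N\}$ and independent of the noise. Then $Q_\nu e_1$ converges in law to the uniform distribution on the unit sphere.*

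*Proof.* Fix $0<r_1<r_2<\bar r<r_c$, and choose $T$ with $\sigma^2R_T\to r_2$. By (6), $T=o(N)$. Let $t_0$ be the largest power of $4$ not exceeding $T/\log T$, and put $t_j=4^{-j}t_0$. Choose $J$ with $\sigma^2R_{t_J}\to r_1$. Then $J\ge c\log T$.

We first find a scale at which cancellation is bounded. Put $d_j=t_0+\dots+t_{j-1}$, so that $d_j<T$, and define

$$D_j=\log\|q_{\nu+d_j}\|_{t_j}-\log\|q_{\nu+d_{j+1}}\|_{t_{j+1}},\qquad0\le j<J.$$

The sum of the $D_j$ telescopes. We bound its first norm above by Lemma 4.2, and its last norm below by the contribution of one site near the origin. This gives

$$
\sum_{j<J}\mathbb ED_j\le C\log T+\mathbb E\big[g_{\nu+T}-g_{\nu+d_J}\big]
=C\log T+\frac1N\sum_{i=d_J+1}^T(g_{N+i}-g_i)\le C\log T.
$$

The last step uses part 2 of Lemma 4.2 and $T\le N$. So there is a deterministic index $j=j(\sigma)$ with $\mathbb ED_j\le C$. Lemma 3.1 gives $\mathbb Ee^{-2D_j}\le C$, and hence $\mathbb E\max(D_j,0)\le C$.

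Write $t=t_j$ and $f=q_{\nu+d_j}/\|q_{\nu+d_j}\|_t$, so that $\|\mathcal T^tf\|_{t/4}=e^{-D_j}$. Given $\nu$, the next $t$ layers are independent of $f$. For $\delta<1$, the probability that the realized field $f$ violates (16) is at most

$$2\,\mathbb P\big(D_j>\log(1/\delta)\big)\le C/\log(1/\delta).$$

Let $\varphi$ be a continuous function on the sphere with mean zero and $|\varphi|\le1$. Define

$$\epsilon(r_1)=\sup_{s\ge s(r_1)}\ \sup_{|v|=1}\Big|\int\varphi(Uv)\,d\mu_s(U)\Big| .$$

By Lemma 4.3, the mean of $\varphi$ at the direction of $\mathcal T^tf(x)$ has modulus at most $\epsilon(r_1)+o(1)$, uniformly over fields satisfying (16). Indeed, a sequence violating this bound would have a subsequence along which $\sigma^2R_t$ converges in $[r_1,r_2]$, and the lemma would give a contradiction.

By stationarity, choosing the site $x$ at random does not change the law of the estimate in a layer. Since $d_{j+1}=o(N)$, the total variation distance between $\nu+d_{j+1}$ and $\nu$ tends to zero. Therefore

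$$\limsup_{\sigma\to0}|\mathbb E\varphi(Q_\nu e_1)|\le\epsilon(r_1)+C/\log(1/\delta).$$

Let $\delta\to0$, and then let $r_1\uparrow r_c$. Since $s(r_1)\to\infty$, we have $\epsilon(r_1)\to0$. ∎

The theorem places no upper bound on $N(\sigma)$. In particular,

$$
\lim_{\sigma\to0}\ \limsup_{N\to\infty}\ \Big|\frac1N\sum_{t=1}^N\mathbb E\,e_1^TQ_te_1\Big|=0,
$$

whereas the same average tends to $1$ if $\sigma\to0$ first.

## V. Weight Design in 3-D Space

We turn to Problem 2.2. For any layered network, let $R^*$ be the supremum, over starting agents, of the expected number of common edges of two independent walks.

**Lemma 5.1.** *If $\beta R^*\le1/2$, then $\mathbb E|Q_i-I|^2\le C\beta R^*$ for every agent $i$, where $C$ depends only on $n$.*

*Proof.* As in (7), the Markov property gives $\mathbb E\binom{L_t}k\le(R^*)^k$. By (5),

$$\mathbb E|A_i-I|^2=n\big(\mathbb E(1+\beta)^{L_t}-1\big)\le2n\beta R^*.$$

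The map $Q$ is bounded, and smooth near $I$. Hence $|Q(A)-I|\le C|A-I|$. ∎

For homogeneous lattices whose layers have dimension at least three, the local limit theorem gives $R^*<\infty$. Translation-invariant weights are thus scalable from dimension four on. In dimension three, we must make the two walks separate faster than diffusion does.

For an agent $p$ of the cubic lattice, put $y=p_1+p_2-p_3$. Give its neighbors $p-e_1$, $p-e_2$, $p-e_3$ the weights

$$
\frac{1+v(y)}4,\quad\frac{1-v(y)}4,\quad\frac12,\qquad v(y)=\sum_{j\ge1}b^{-j/2}\cos(y/b^j),\tag{17}
$$

where $b\ge9$ is an integer. These weights lie in $[1/8,1/2]$. They depend on the lattice label of the agent, but not on $\sigma$ or on the size of the network.

**Theorem 5.1.** *Fix a sufficiently large integer $b$. On the cubic lattice with the weights (17), there are $\sigma_0>0$ and $C$ such that the law (3) satisfies*

$$\sup_i\mathbb E|Q_i-I|^2\le C\sigma^2\qquad\text{for all }\sigma\le\sigma_0 .$$

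*Proof.* Extend the weights to all of $\mathbb Z^3$. By Lemma 5.1, it suffices to show that two walks from a common site coincide at step $t$ with probability at most $Ct^{-5/4}$, uniformly in that site.

Along a walk, $y$ performs a simple symmetric random walk $Y_t$. Let $X_t$ count the steps in direction $-e_1$. The pair $(X_t,Y_t)$ determines the position. For $|\theta|\le\pi$, consider the operator $K_\theta$ on $\ell^2(\mathbb Z)$ whose powers have kernels

$$K_\theta^t(y,y')=\mathbb E_y\big[e^{\mathrm i\theta X_t};\,Y_t=y'\big].$$

These kernels are dominated by the transition probabilities of $Y$. Hence their absolute row and column sums are at most $1$, and each row has squared $\ell^2$ norm at most $Ct^{-1/2}$. We claim that

$$
\|K_\theta^t\|\le Ce^{-ct|\theta|^{4/3}}.\tag{18}
$$

Given (18), we split $t$ into two halves and use Parseval's identity in $X_t$. The probability of coincidence is then at most $Ct^{-1/2}\int e^{-ct|\theta|^{4/3}}d\theta\le Ct^{-5/4}$, as required.

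To prove (18), let $\ell=b^J$ and $m=\ell^2$. We have

$$X_m=\frac m4+\frac14\sum_{s<m}v(Y_s)+\text{a martingale of }L^2\text{ norm at most }\ell .$$

For $j<J$,

$$\mathbb E\Big|\sum_{s<m}e^{\mathrm iY_s/b^j}\Big|^2\le\frac{2m}{1-\cos b^{-j}}\le5mb^{2j}.$$

So the terms $j<J$ of $v$ contribute at most $Cb^{-1/2}\ell^{3/2}$ in $L^2$. The terms $j>J$, after subtracting their values at $Y_0$, contribute at most $\sum_{j>J}b^{-3j/2}m\ell\le Cb^{-3/2}\ell^{3/2}$. Consequently,

$$
\ell^{-3/2}X_m=\text{const}+\tfrac14Z+\mathcal E,\qquad Z=\frac1m\sum_{s<m}\cos(Y_s/\ell),\qquad\|\mathcal E\|_{L^2}\le Cb^{-1/2},\tag{19}
$$

where $C$ is absolute.

Let $Y'$ start at $Y_0$ and use the $m$ increments of $Y$ in reverse order. Generate $X'$ from its conditional law given $Y'$. Then $(X',Y')$ has the law of $(X,Y)$, and $Y'_m=Y_m$. If $\ell\to\infty$ and $Y_0/\ell\to\vartheta$ modulo $2\pi$, Donsker's theorem shows that $Z-Z'$ converges in law to

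$$\int_0^1\big[\cos(\vartheta+W_s)-\cos(\vartheta+W_1-W_{1-s})\big]ds,$$

where $W$ is a Brownian motion. This variable is not almost surely zero. For a path that stays near $0$ and moves to $u$ just before time $1$, it is close to $\cos\vartheta-\cos(\vartheta+u)$.

By compactness in $\vartheta$, there is an absolute $c_0\in(0,1)$ with $\mathbb P(|Z-Z'|>c_0)>c_0$ for all large $\ell$ and all $Y_0$. Fix $b$ so large that $\mathbb P(|\mathcal E|>c_0/16)\le c_0/4$. By (19), with probability at least $c_0/2$,

$$c_0/8\le\ell^{-3/2}|X_m-X'_m|\le1 .$$

For $b^{-3/2}\le|\theta|\ell^{3/2}\le1$, averaging over the two coupled walks gives

$$\sum_{y'}|K_\theta^m(y,y')|\le\mathbb E\big|\cos\big(\theta(X_m-X_m')/2\big)\big|\le1-c .$$

By the Schur test, $\|K_\theta^m\|^2\le1-c$. Since $m\le|\theta|^{-4/3}$ and $J$ may be any large integer, (18) holds for $|\theta|\le\theta_0$ with some $\theta_0>0$.

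For $\theta_0\le|\theta|\le\pi$, the absolute row sums of $K_\theta$ equal $\frac12+\frac14|(1+v)e^{\mathrm i\theta}+1-v|\le1-c$. So (18) holds there as well. ∎

## VI. Formation Control and Network Localization in 3-D Space

Let $n=3$ and consider the cubic lattice. Suppose the local displacements $p^i_{ji}=C_i(p_j-p_i)$ are measured exactly. With the weights of (3), the localization and formation laws of [1] are

$$
\dot{\hat p}_i=\sum_ja_{ij}\big(\hat p_j-\hat p_i-\hat C_i^Tp^i_{ji}\big),\qquad
C_i\dot p_i=\sum_ja_{ij}\big(p^i_{ji}-\hat C_i(p_j^*-p_i^*)\big).
$$

The lattice points are the true positions in the first law and the desired positions $p_i^*$ in the second. The anchors have no position error. Let $\varepsilon_i$ be the steady-state value of $\hat p_i-p_i$ or of $p_i-p_i^*$, respectively.

**Corollary 6.1.** *Let agent $i$ have depth $N$.*

1. *With the weights of Theorem 5.1 and $\sigma\le\sigma_0$, both laws satisfy $(\mathbb E|\varepsilon_i|^2)^{1/2}\le C\sigma N$.*
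2. *With constant weights $a_1,a_2,a_3$, let $\sigma\to0$ and $\sigma^2R_N\to r\in[0,\infty]$. Then the localization error satisfies $\mathbb E\,e_1^T\varepsilon_i/N\to-a_1(1-\psi(r))$, with $\psi$ as in (1).*

*Proof.* For localization,

$$\varepsilon_i=\sum_ja_{ij}\big(\varepsilon_j+(I-Q_i^T)(p_j-p_i)\big).$$

For formation control the same recursion holds with $Q_i$ and $p^*$ in place of $Q_i^T$ and $p$. Part 1 follows from Theorem 5.1 and Minkowski's inequality.

For constant weights, iterating the recursion gives

$$\mathbb E\,e_1^T\varepsilon_i=-\sum_{t=1}^N(e_1-\mathbb EQ_te_1)\cdot(a_1,a_2,a_3).$$

The mean of $\mu_s$ is $e^{-s}I$, and $e^{-s(r)}=\psi(r)$ for $r<1/2$. By (6) and Theorems 3.1 and 4.1, the average of $\mathbb EQ_te_1$ over $t\le N$ tends to $\psi(r)e_1$. ∎

As an example, take equal weights. Then $\det\Sigma=1/27$ and $R_N\sim\frac{\sqrt3}{4\pi}\log N$, so the critical depth satisfies

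$$\log N\sim\frac{2\pi}{\sqrt3\,\sigma^2}.$$

Beyond it, the mean localization error is of the order of the depth itself, however small $\sigma$ is. For accurate sensors the critical depth is extremely large. At depths of practical size, the relevant statement is Theorem 3.1.

## VII. Conclusion

We determined the small-noise behavior of the orientation estimation law of [1] on layered 3-D lattices with isotropic normal measurement errors. For translation-invariant weights, the error has an explicit normal limit below a sharp critical depth. In deeper networks, the first estimated axis of a typical agent becomes uniformly random. On the cubic lattice, aperiodic weights remove this limit without additional variables, edges or measurements.

Theorem 4.1 concerns the first axis, averages over depth, and takes $\sigma\to0$. We have not proved that the whole frame becomes Haar distributed when $n\ge3$, or that the correlation tends exactly to zero at a fixed $\sigma$. Networks with cycles are also outside the present analysis.
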